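# A necessary and sufficient geometric condition for finite codimensionality and exact controllability of Caputo diffusion equations with bounded controls

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the regions from which a semilinear Caputo diffusion equation of order $\alpha\in(0,1)$ can be steered exactly, at a given time $T$, by controls in $L^\infty(0,T;L^2)$. The spatial operator is a symmetric uniformly elliptic Dirichlet operator with bounded measurable coefficients on a bounded Lipschitz domain. The nonlinearity is globally Lipschitz, and the control region $G$ is any measurable space-time set. We prove that null controllability, exact controllability, finite codimensional exact controllability and, for differentiable nonlinearities, finite codimensionality of the endpoint variational set are all equivalent to one condition: $G$ fills a fixed proportion of every small cylinder $(T-\rho^{2/\alpha},T)\times B(x,\rho)$ centered in the domain. The last three properties are understood in the space of all possible terminal states, since they never hold in $L^2$. Consequently, a fixed region must have full measure, whereas an arbitrarily small moving ball suffices, with critical speed of order $1/(T-t)$. For the linear equation we also treat smoother data and controls in $L^r(0,T;L^2)$, $r\ge2$, $r>1/\alpha$, and obtain an exact threshold for a class of switching actuators.

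## 1. Introduction

Let $O\subset\mathbb R^d$ be a bounded Lipschitz domain and $\mathsf X=L^2(O)$. Let $A=-\operatorname{div}(a\nabla\,\cdot)$ with the Dirichlet condition, where $a(x)$ is real, symmetric, bounded, measurable and uniformly elliptic. For $\alpha\in(0,1)$, a globally Lipschitz $f$ and a measurable set $G\subset(0,T)\times O$, we study

$$
\begin{cases}{}^{\rm C}{\rm D}^\alpha_{0+}[y](t)+Ay(t)=f(t,y(t))+1_G(t,\cdot)u(t),\quad t\in(0,T],\\ y(0)=y_0\in\mathsf X,\end{cases}\tag{1.1}
$$

with the endpoint constraint

$$y(T)=y_T.\tag{1.2}$$

Our question is the following.

**(P)** For which $G$ can (1.2) be met from every $y_0$ by a control $u\in L^\infty(0,T;\mathsf X)$?

The question comes from the work of Oh and Moon [13] on the Pontryagin maximum principle for Caputo evolution equations with endpoint constraints. To obtain nontrivial multipliers, they assume that a set $\mathcal R-Q$ of endpoint variations is finite codimensional. They verify this for a target defined by finitely many moments, where the dynamics play no role. Their first open problem is to understand the hypothesis and to relate it to finite codimensional exact controllability. The model is the work of Liu, Lü and Zhang [10], who proved such an equivalence for nonfractional systems. For the wave equation, they tied it to the geometric control condition of Bardos, Lebeau and Rauch [2]. We find the condition that plays this role for (1.1).

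Linear fractional diffusion with regular coefficients is approximately controllable from open sets [8]. It cannot be controlled to permanent rest [11], so (1.2) concerns the time $T$ only. The closest result on **(P)** is due to Chorfi, Et-tahri and Maniar [4]. For $f=0$, they show that null controllability holds for $G=(0,T)\times O$ and fails for $G=(0,T)\times\omega$ when $O\setminus\overline\omega\ne\emptyset$. They also discuss an earlier obstruction due to Pandolfi and refute an earlier claim of observability from measurable sets. This contrasts with the heat equation on a smooth domain, where any set of positive measure suffices [1].

For heat equations with regular memory kernels, moving controls were used in [3]. For analytic kernels, Wang, Zhang and Zuazua [16] proved that a weighted two-sided observability estimate holds exactly when the time spent in the observation region by almost every point is uniformly positive. We know of no earlier characterization of the regions in **(P)**.

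Our contributions are as follows.

(a) We solve **(P)**. The answer is a density condition at the terminal time, independent of $a$ and $f$. It also characterizes finite codimensional exact controllability and, for differentiable $f$, finite codimensionality, both in the space $\mathsf Z$ of all possible terminal states (Theorem 3.1).

(b) Let $f=0$, $0\le\sigma\le1$, $r\ge2$ and $r>1/\alpha$. For data in $D(A^\sigma)$ and controls in $L^r(0,T;\mathsf X)$, we give a sufficient condition and a matching necessary condition on how often each part of $O$ is visited (Theorem 3.2).

(c) We derive sharp criteria for fixed regions and moving balls with bounded controls, and for a class of switching actuators in the setting of (b) (Section 4).

These results relate to earlier work in three ways.

(i) For (1.1), Theorem 3.1 contains both results of [4] quoted above. As in [4], the negative part uses subordination. We add localization at all scales and a compactness argument for the nonlinear term.

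(ii) The condition of [16] is sufficient for the linear equation with data in $D(A)$, but not for data in $\mathsf X$. The use of time analyticity at each fixed $x$ comes from [16]. We need a version that is uniform over time scales.

(iii) Our condition resembles Luecking's condition for dominating sets of Bergman spaces [12], and the thickness condition for the heat equation on $\mathbb R^d$ [6, 15]. Our proof uses no spatial analyticity or spatial unique continuation, which is why measurable coefficients are allowed.

Section 2 fixes the setting, Section 3 states the theorems and Section 4 gives examples. The theorems are proved in Sections 5 and 6. Two technical lemmas are placed in the Appendix.

## 2. Notation and problem statement

### 2.1. Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathsf X$, which is complexified when needed. Functions on $O$ are extended by zero. The Lebesgue measure of a set $J$ is $|J|$, and $B_\rho=B(0,\rho)$. The letters $c,C$ denote positive constants, and $\asymp$ denotes a two-sided bound with such constants. The space $D(A^\kappa)$ has norm $\|A^\kappa\cdot\|$, and $D(A^{1/2})=H^1_0(O)$. Set

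$$\mathcal U=L^\infty(0,T;\mathsf X),\qquad \chi(s,x)=1_G(T-s,x).$$

Since $O$ is Lipschitz, every small ball $B(x,\rho)$ with $x\in\overline O$ contains a ball of radius $c\rho$ lying in $O$. We call this the corkscrew property.

For each $\vartheta<\pi/2$, the kernel of $e^{-zA}$ is bounded in modulus by $C|z|^{-d/2}e^{-c|x-x'|^2/|z|}$ when $|\arg z|\le\vartheta$ [5, Sections 3.2 and 3.4]. Cauchy's formula then gives

$$|A^ke^{-tA}h|\le Ct^{-k}\,\mathsf g_t*|h|,\qquad \mathsf g_t(x)=t^{-d/2}e^{-c|x|^2/t},\quad k=0,1,2.\tag{2.1}$$

Using the Mittag-Leffler functions, define

$$p_\lambda(s)=s^{\alpha-1}E_{\alpha,\alpha}(-\lambda s^\alpha),\qquad \Pi(s)=s^{\alpha-1}E_{\alpha,\alpha}(-s^\alpha A),\qquad S(t)=E_{\alpha,1}(-t^\alpha A).$$

We use the following classical facts, collected in [4, Section 2]. First, $S'=-A\Pi$. Second, there is a probability density $\mathcal M_\alpha$ on $(0,\infty)$ with finite first moment such that

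$$\Pi(s)=\alpha s^{\alpha-1}\int_0^\infty\theta\mathcal M_\alpha(\theta)e^{-\theta s^\alpha A}\,d\theta.\tag{2.2}$$

Third, $(1+\zeta)E_{\alpha,1}(-\zeta)$ and $(1+\zeta)^2E_{\alpha,\alpha}(-\zeta)$ are positive on $[0,\infty)$ and have positive limits as $\zeta\to\infty$ in $\operatorname{Re}\zeta\ge0$. Hence, for $\lambda,s>0$ and $\operatorname{Re}z>0$,

$$p_\lambda(s)\asymp\frac{s^{\alpha-1}}{(1+\lambda s^\alpha)^2},\qquad |p_\lambda(z)|\le Cp_\lambda(|z|),\qquad E_{\alpha,1}(-\lambda s^\alpha)\asymp\frac1{1+\lambda s^\alpha}.\tag{2.3}$$

In particular, $S(T):\mathsf X\to D(A)$ is an isomorphism (see also [14]), and

$$\|A^\kappa\Pi(s)\|\le Cs^{\alpha(1-\kappa)-1},\qquad 0\le\kappa\le2.\tag{2.4}$$

### 2.2. Problem statement

**Assumption 1.** The map $f:[0,T]\times\mathsf X\to\mathsf X$ is measurable in $t$. For some $M$, it satisfies $\|f(t,0)\|\le M$ and $\|f(t,y)-f(t,y')\|\le M\|y-y'\|$.

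A solution of (1.1) is a function $y=y(\cdot;y_0,u)\in C([0,T];\mathsf X)$ with

$$y(t)=S(t)y_0+\int_0^t\Pi(t-s)\big(f(s,y(s))+1_G(s,\cdot)u(s)\big)\,ds.$$

The contraction principle with an exponential weight gives a unique solution for $u\in\mathcal U$, and $\|y\|_\infty\le C(1+\|y_0\|+\|u\|_\infty)$. When $f=0$, the formula also defines a solution for $u\in L^r(0,T;\mathsf X)$, $r>1/\alpha$.

Following Fattorini's treatment of the case $\alpha=1$ [7], put

$$\Phi g=\int_0^T\Pi(T-t)g(t)\,dt,\qquad \mathsf Z=\Phi(\mathcal U),\qquad \|z\|_{\mathsf Z}=\inf\{\|g\|_\infty:\Phi g=z\}.$$

Thus $\mathsf Z$ is a Banach space that does not depend on $G$ or $f$.

**Lemma 2.1.** *The embedding $D(A)\subset\mathsf Z$ is continuous and the embedding $\mathsf Z\subset\mathsf X$ is compact. Every $y(T;y_0,u)$ with $u\in\mathcal U$ lies in $\mathsf Z$. For each $\tau\in(0,T]$, every element of $\mathsf Z$ equals $\Phi g$ for some $g\in\mathcal U$ vanishing before $T-\tau$.*

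*Proof.* By (2.3), $\int_0^\tau p_\lambda\asymp\tau^\alpha/(1+\lambda\tau^\alpha)$. So $z\in D(A)$ is produced by the constant source $(\int_0^\tau\Pi)^{-1}z$ on $(T-\tau,T)$, whose norm is at most $C_\tau\|Az\|$. This proves the first embedding. It also gives $y(T)\in\mathsf Z$, since $S(T)y_0\in D(A)$. By (2.4), $\mathsf Z$ embeds continuously in $H_0^1(O)$, and

$$\|A\Phi(1_{(0,T-\tau)}g)\|\le C\tau^{-1}\int_0^{T-\tau}\|g(t)\|\,dt.\tag{2.5}$$

These two facts give the remaining assertions. $\square$

Suppose now that $f(t,\cdot)$ is Fréchet differentiable. Fix a solution $\bar y$ with control $\bar u$, $\|\bar u\|_\infty\le1$. For controls with values in the unit ball of $\mathsf X$, the variational set of [13, (3.1)] is the convex set

$$\mathcal R=\Big\{\xi(T):\ {}^{\rm C}{\rm D}^\alpha_{0+}[\xi]+A\xi=\partial_yf(t,\bar y)\xi+1_G(u-\bar u),\ \ \xi(0)=0,\ \ \|u\|_\infty\le1\Big\}.$$

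When both endpoints are fixed, the set $Q$ of [13] is a point, and $\mathcal R-Q$ is a translate of $\mathcal R$.

A convex subset $\mathcal R$ of a Banach space is *finite codimensional* if, for some $z_0\in\overline{\mathcal R}$, the closed span of $\mathcal R-z_0$ has finite codimension and $\overline{\mathcal R}-z_0$ has an interior point in that span [9, Chapter 4].

**Remark 2.1.** The set $\mathcal R$ is bounded in $\mathsf Z$, so it is relatively compact in $\mathsf X$. For fixed endpoints, Assumption 3 of [13] therefore fails in $\mathsf X$ for every $G$. Similarly, no finite-dimensional enlargement of the reachable set fills $\mathsf X$, by Baire's theorem. This is why we pose these questions in $\mathsf Z$.

## 3. Statement of main results

**Definition 1.** Let $\mathcal C(x,\rho)=(T-\rho^{2/\alpha},T)\times B(x,\rho)$. The set $G$ is *terminally thick* if there are $\gamma,\rho_0>0$ such that

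$$|G\cap\mathcal C(x,\rho)|\ge\gamma|\mathcal C(x,\rho)|\qquad\text{for all }x\in\overline O,\ 0<\rho\le\rho_0.$$

**Theorem 3.1.** *Under Assumption 1, the following are equivalent.*

(i) **Geometry:** *$G$ is terminally thick.*

(ii) **Observability:** *There is $C_*$ such that, for all $\varphi\in\mathsf X$ and $\tau\in(0,T]$,*

$$\int_0^\tau\|\Pi(s)\varphi\|\,ds\le C_*\int_0^\tau\|\chi(s)\Pi(s)\varphi\|\,ds.$$

(iii) **Exact controllability:** *For all $y_0\in\mathsf X$ and $y_T\in\mathsf Z$, some $u\in\mathcal U$ gives $y(T;y_0,u)=y_T$.*

(iv) **Null controllability:** *For every $y_0\in\mathsf X$, some $u\in\mathcal U$ gives $y(T;y_0,u)=0$.*

(v) **Finite codimensional exact controllability:** *For some $y_0\in\mathsf X$ and some finite-dimensional subspace $\mathsf N\subset\mathsf Z$,*

$$\{y(T;y_0,u):u\in\mathcal U\}+\mathsf N=\mathsf Z.$$

*If $f(t,\cdot)$ is Fréchet differentiable, then for any pair $(\bar y,\bar u)$ as above these are also equivalent to:*

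(vi) **Finite codimensionality:** *$\mathcal R$ is finite codimensional in $\mathsf Z$.*

*When (i) holds, the control in (iii) can be chosen to vanish before any prescribed time $T-\tau<T$. When (i) fails, the initial states that can be steered to any given target form a meagre subset of $\mathsf X$.*

Smoother data and unbounded controls permit sparser regions. In the next statements,

$$0\le\sigma\le1,\qquad 2\le r\le\infty,\qquad r>1/\alpha,\qquad 1/r+1/r'=1.\tag{3.1}$$

**Definition 2.** A measurable set $J\subset(0,T)$ is *$(\sigma,r)$-recurrent* if

$$\inf_{\lambda\ge1}\lambda^{1+\sigma}\left(\int_J\Big(\frac{(T-t)^{\alpha-1}}{(1+\lambda(T-t)^\alpha)^2}\Big)^{r'}dt\right)^{1/r'}>0.$$

**Theorem 3.2.** *Let $f=0$ and assume (3.1).*

(i) *Suppose that for every $x\in\overline O$ there are $\varrho>0$ and a $(\sigma,r)$-recurrent set $J$ with $J\times(O\cap B(x,\varrho))\subset G$. Then every $y_0\in D(A^\sigma)$ can be steered to every $y_T\in D(A^{1+\sigma})$ by a control in $L^r(0,T;\mathsf X)$.*

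(ii) *Suppose that every $y_0\in D(A^\sigma)$ can be steered to $0$ by a control in $L^r(0,T;\mathsf X)$. Then, for every nonempty open $V\subset O$, the set $\{t:\int_V1_G(t,x)\,dx>0\}$ is $(\sigma,r)$-recurrent.*

**Remark 3.1.** Every set of positive measure is $(1,r)$-recurrent, so one sweep of the domain suffices for data in $D(A)$. For $\sigma=1$, the proof uses only the condition $\operatorname{ess\,inf}_{x\in O}\int_0^T1_G(t,x)\,dt>0$ of [16]; see (6.1). For $\sigma<1$, a recurrent set must accumulate at $T$. Null controllability for data in $D(A^\sigma)$ then fails as soon as one ball is left uncontrolled during a terminal time interval.

## 4. Examples: fixed, moving and switching actuators

**Proposition 4.1.** *Let $G=(0,T)\times(\omega\cap O)$ with $\omega$ measurable.*

(i) *Under Assumption 1, (1.1) is null controllable by controls in $\mathcal U$ if and only if $|O\setminus\omega|=0$.*

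(ii) *Let $f=0$. There are open sets $\omega$, with $|\omega\cap O|$ arbitrarily small, from which every $y_0\in\mathsf X$ can be steered to every $y_T\in\mathsf Z$ with*

$$\|u(t)\|\le C(\|y_0\|+\|y_T\|_{\mathsf Z})\log\frac{2T}{T-t}.$$

Thus the boundedness of the controls in Theorem 3.1 cannot be weakened to membership in $L^r(0,T;\mathsf X)$ for all finite $r$.

*Proof.* (i) Thickness fails at a density point of $O\setminus\omega$. If $|O\setminus\omega|=0$, it holds by the corkscrew property.

(ii) Let $\omega_j$ be the union of the open cubes of volume $\varepsilon j^{-2}2^{-jd}$ centered on $2^{-j}\mathbb Z^d$, and let $\omega=\bigcup_{j\ge1}\omega_j$. Then $|\omega\cap O|\le C\varepsilon$, and

$$|\omega\cap B(x,\rho)|\ge c_\varepsilon|\log\rho|^{-2}|B_\rho|$$

for all $x$ and all small $\rho$. Apply Lemma 5.2 below to $\Pi(s)\varphi$ with $\rho=\eta(s/T)^\alpha$. Since $\rho|\log\rho|\le\rho^{1/2}$,

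$$\|\Pi(s)\varphi\|\le C_\eta\log(2T/s)\|1_\omega\Pi(s)\varphi\|+C\eta^{1/2}s^{\alpha/2}\|A^{1/2}\Pi(s)\varphi\|.$$

Integrate in $s$. For small $\eta$, Lemma 5.3 absorbs the last term, so

$$\int_0^T\|\Pi(s)\varphi\|\,ds\le C\int_0^T\log(2T/s)\|1_\omega\Pi(s)\varphi\|\,ds.$$

The Hahn–Banach argument that gives (5.2), applied with this weight to $y_T-S(T)y_0$, produces the control. $\square$

**Proposition 4.2.** *Let $0<\varepsilon<\frac12\operatorname{diam}O$ and $G=\{(t,x)\in(0,T)\times O:|x-b(t)|<\varepsilon\}$, where $b:[0,T)\to\mathbb R^d$ is locally Lipschitz.*

(i) *For every $\nu>0$ there is a path with $|b'(t)|\le\nu/(T-t)$ for which $G$ is terminally thick.*

(ii) *If $(T-t)|b'(t)|\to0$ as $t\uparrow T$, then $G$ is not terminally thick.*

*Proof.* (i) Take a $1$-Lipschitz curve $b_0$, with some period $L$, that passes within $\varepsilon/4$ of every point of $\overline O$. Put $b(t)=b_0(\theta(t))$, where $\theta(t)=\nu\log(T/(T-t))$.

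Let $x\in\overline O$, let $\rho<\varepsilon/2$ be small, and put $s=\rho^{2/\alpha}$. The interval $[\theta(T-s),\theta(T-s)+L+\varepsilon]$ contains an interval of length $\varepsilon/4$ on which $|b_0-x|\le\varepsilon/2$. The corresponding times lie in $[T-s,T)$ and have measure at least $cs$. At these times $B(x,\rho)\subset B(b(t),\varepsilon)$. The corkscrew property now gives thickness.

(ii) Fix $\eta\in(0,1)$. For small $s=\rho^{2/\alpha}$, choose $x\in\overline O$ with $|x-b(T-s)|\ge\frac12\operatorname{diam}O$. During $[T-s,T-\eta s]$ the path travels a distance $o(1)\log(1/\eta)$ as $s\to0$, so the ball misses $B(x,\rho)$. Hence $|G\cap\mathcal C(x,\rho)|\le\eta|\mathcal C(x,\rho)|$ for small $\rho$. $\square$

For the last example, let $\omega_0,\dots,\omega_{N-1}$, $N\ge2$, be open sets covering $\overline O$. Assume that each $\omega_i\cap O$ contains a ball that meets no other $\omega_j$. Let $s_0\le T$ and $0<s_{k+1}\le s_k/2$. We use the actuators cyclically:

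$$G=\bigcup_{k\ge0}(T-s_k,T-s_{k+1})\times(\omega_{k\bmod N}\cap O).$$

**Proposition 4.3.** *Let $f=0$ and assume (3.1). For this $G$, every $y_0\in D(A^\sigma)$ can be steered to $0$ by a control in $L^r(0,T;\mathsf X)$ if and only if*

$$\inf_k\ s_{k+N-1}^{(\alpha-1/r)(1-\sigma)}\ s_k^{-(\alpha+1/r)(1+\sigma)}>0.\tag{4.1}$$

For instance, take two actuators, $\alpha>1/2$ and $s_{k+1}=s_k^\kappa$, with $\kappa>1$ and $s_0$ small. Null controllability for $L^2$ data with $L^2$ controls then holds exactly when

$$\kappa\le\frac{2\alpha+1}{2\alpha-1}.$$

*Proof.* By Theorem 3.2, controllability holds exactly when the set of active times of each actuator is recurrent. Fix an actuator, work in the variable $s=T-t$, and put $\ell=\lambda^{-1/\alpha}$. Only small $\ell$ matter.

If $\ell$ lies in the closure of an active interval, the norm in Definition 2 is at least $c\ell^{\alpha-1/r}\ge c\lambda^{-1-\sigma}$.

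Otherwise $\ell$ lies in an idle interval $(s_-,s_+)=(s_{k+N-1},s_k)$. Both $(s_-/2,s_-)$ and $(s_+,2s_+)$ are active. The quantity in Definition 2 is therefore comparable to

$$\lambda^{1+\sigma}s_-^{\alpha-1/r}+\lambda^{\sigma-1}s_+^{-\alpha-1/r}.$$

This sum dominates the geometric mean of its terms with weights $(1-\sigma)/2$ and $(1+\sigma)/2$. That mean is the square root of the expression in (4.1). The two terms are equal when $\ell^{2\alpha}=s_-^{\alpha-1/r}s_+^{\alpha+1/r}$, and this $\ell$ lies in $(s_-,s_+)$. So the lower bound is attained up to a factor $2$. $\square$

## 5. Proof of Theorem 3.1

There are six steps.

- **Step 1.** Time analyticity controls the adjoint state at the points that are visited often.
- **Step 2.** A Poincaré inequality on a finer spatial scale extends the bound to $O$. This proves (i) $\Rightarrow$ (ii).
- **Step 3.** An iteration on a short terminal interval proves (ii) $\Rightarrow$ (iii).
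- **Step 4.** The nonlinear term contributes a compact set in $\mathsf Z$.
- **Step 5.** If (i) fails, bounded controls and a compact set cannot produce a ball of $D(A)$.
- **Step 6.** Baire's theorem completes the equivalences.

### 5.1. Analyticity in time

For $s\in(0,T]$ and $\delta\in(0,1)$, let

$$H(s,\delta)=\Big\{x\in O:\int_0^s\chi(t,x)\,dt\ge\delta s\Big\}.$$

**Lemma 5.1.** *For $\delta,\varepsilon\in(0,1)$ there is $C$, independent of $s$ and $\varphi$, such that*

$$\|1_{H(s,\delta)}\Pi(s)\varphi\|\le\frac Cs\int_{\delta s/2}^s\|\chi(t)\Pi(t)\varphi\|\,dt+\varepsilon\|\Pi(s)\varphi\|.$$

*Proof.* Let $\mathbb D$ be the disc with center $1$ and radius $1-\delta/4$. We claim that for every $\varepsilon'>0$ there is $C$ such that

$$|F(1)|\le C\int_J|F(t)|\,dt+\varepsilon'\int_{\partial\mathbb D}|F(z)|\,|dz|\tag{5.1}$$

whenever $F$ is holomorphic near $\overline{\mathbb D}$ and $J\subset[\delta/2,1]$ has measure at least $\delta/2$.

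Otherwise there are $F_n$ and $J_n$ with $F_n(1)=1$, $\int_{J_n}|F_n|\to0$ and $\int_{\partial\mathbb D}|F_n|\le1/\varepsilon'$. By Cauchy's formula and Montel's theorem, a subsequence converges locally uniformly in $\mathbb D$ to some $F$ with $F(1)=1$. This $F$ has finitely many zeros in $[\delta/2,1]$. Hence, for some $\kappa>0$, the part of this interval where $|F|<2\kappa$ has measure less than $\delta/4$. Then $\int_{J_n}|F_n|\ge\kappa\delta/4$ for large $n$, a contradiction.

By density, let $\varphi$ be a finite sum of eigenfunctions of $A$. For almost every $x\in H(s,\delta)$, apply (5.1) with

$$F(z)=(\Pi(sz)\varphi)(x),\qquad J=\{t\in[\delta/2,1]:\chi(st,x)=1\}.$$

Take the $L^2$ norm in $x$ and use Minkowski's inequality. On $\partial\mathbb D$ we have $\operatorname{Re}z>0$ and $\delta/4\le|z|\le2$, so (2.3) gives $\|\Pi(sz)\varphi\|\le C_\delta\|\Pi(s)\varphi\|$. Choosing $\varepsilon'$ small finishes the proof. $\square$

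### 5.2. Proof of (i) $\Rightarrow$ (ii): observability

**Lemma 5.2.** *Let $H\subset\mathbb R^d$ be measurable with $|H\cap B(x,\rho)|\ge\gamma|B_\rho|$ for all $x\in O$. Then, with $C$ depending only on $a$,*

$$\|v\|\le C\gamma^{-1/2}\big(\|1_Hv\|+\rho\|A^{1/2}v\|\big),\qquad v\in H^1_0(O).$$

*Proof.* For $x\in O$,

$$\gamma|v(x)|^2\le\frac2{|B_\rho|}\int_{B_\rho}\big(|(1_Hv)(x+w)|^2+|v(x+w)-v(x)|^2\big)\,dw.$$

Integrate in $x$ and use $\|v(\cdot+w)-v\|_{L^2(\mathbb R^d)}\le|w|\,\|\nabla v\|$. $\square$

**Lemma 5.3.** *There is $C_1$ such that, for all $\tau\in(0,T]$ and $\varphi\in\mathsf X$,*

$$\int_0^\tau s^{\alpha/2}\|A^{1/2}\Pi(s)\varphi\|\,ds\le C_1\int_0^\tau\|\Pi(s)\varphi\|\,ds.$$

*Proof.* Put $\mu=\lambda s^\alpha$. By (2.3),

$$\mu^{1/2}p_\lambda(s)\le Cs^{\alpha-1}\min(1,\mu^{-3/2})\le C\int_0^1\kappa^{\alpha/2}p_\lambda(\kappa s)\,d\kappa.$$

For the second inequality, restrict the integral to $\kappa\le\min(1,\mu^{-1/\alpha})$. The spectral theorem and Minkowski's inequality give

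$$s^{\alpha/2}\|A^{1/2}\Pi(s)\varphi\|\le C\int_0^1\kappa^{\alpha/2}\|\Pi(\kappa s)\varphi\|\,d\kappa.$$

Integrate in $s$ and use $\int_0^1\kappa^{\alpha/2-1}d\kappa<\infty$. $\square$

Assume (i). Let $\eta\in(0,1)$ satisfy $(\eta T)^{\alpha/2}\le\rho_0$. For $s\in(0,T]$ put $\rho=(\eta s)^{\alpha/2}$. Splitting $B(x,\rho)$ according to membership in $H(\eta s,\gamma/2)$ gives

$$\gamma\eta s|B_\rho|\le|G\cap\mathcal C(x,\rho)|\le\eta s\,|H(\eta s,\gamma/2)\cap B(x,\rho)|+\tfrac\gamma2\eta s|B_\rho|.$$

Set $\delta=\gamma\eta/2$. Then $H(s,\delta)\supset H(\eta s,\gamma/2)$, so $H(s,\delta)$ fills at least the proportion $\gamma/2$ of every ball $B(x,\rho)$, $x\in O$. By Lemma 5.2,

$$\|\Pi(s)\varphi\|\le C_2\big(\|1_{H(s,\delta)}\Pi(s)\varphi\|+\eta^{\alpha/2}s^{\alpha/2}\|A^{1/2}\Pi(s)\varphi\|\big),$$

where $C_2\ge1$ does not depend on $\eta$.

First fix $\eta$ so small that $C_1C_2\eta^{\alpha/2}\le1/4$. This fixes $\delta$. Then apply Lemma 5.1 with $\varepsilon=1/(4C_2)$, integrate over $(0,\tau)$, and use Lemma 5.3. We obtain

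$$\frac12\int_0^\tau\|\Pi(s)\varphi\|\,ds\le C\int_0^\tau\frac1s\int_{\delta s/2}^s\|\chi(t)\Pi(t)\varphi\|\,dt\,ds\le C\log\frac2\delta\int_0^\tau\|\chi(t)\Pi(t)\varphi\|\,dt.$$

This is (ii).

### 5.3. Proof of (ii) $\Rightarrow$ (iii): exact controllability

Let $\mathcal U_\tau$ consist of the elements of $\mathcal U$ that vanish before $T-\tau$. For $g\in\mathcal U_\tau$, (ii) gives

$$|\langle\Phi g,\varphi\rangle|\le C_*\|g\|_\infty\|\chi\Pi\varphi\|_{L^1(0,\tau;\mathsf X)}.$$

By the Hahn–Banach theorem, the functional $\chi\Pi\varphi\mapsto\langle\Phi g,\varphi\rangle$ extends to $L^1(0,\tau;\mathsf X)$ with the same bound. Representing it and reversing time, we find $v\in\mathcal U_\tau$ with

$$\Phi(1_Gv)=\Phi g,\qquad\|v\|_\infty\le C_*\|g\|_\infty.\tag{5.2}$$

Because $C_*$ does not depend on $\tau$, an iteration of Lyusternik–Graves type applies. Put $c_\tau=\int_0^\tau\|\Pi(s)\|\,ds$. Take any $\tau$ so small that $Mc_\tau\le1/2$ and $2Mc_\tau C_*\le1/2$. For $u,u'\in\mathcal U_\tau$, the corresponding solutions agree up to $T-\tau$, and

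$$\|y(\cdot;y_0,u)-y(\cdot;y_0,u')\|_\infty\le2c_\tau\|u-u'\|_\infty.$$

Start from $u_0=0$, and write $y^k=y(\cdot;y_0,u_k)$. By Lemma 2.1, $y_T-y^0(T)=\Phi g_0$ for some $g_0\in\mathcal U_\tau$. Given $y_T-y^k(T)=\Phi g_k$, choose $v_k$ for $g_k$ by (5.2) and set $u_{k+1}=u_k+v_k$. Then

$$y_T-y^{k+1}(T)=\Phi g_{k+1},\qquad g_{k+1}=f(\cdot,y^k)-f(\cdot,y^{k+1})\in\mathcal U_\tau.$$

Moreover $\|g_{k+1}\|_\infty\le2Mc_\tau C_*\|g_k\|_\infty\le\frac12\|g_k\|_\infty$. Hence $u_k$ converges in $\mathcal U_\tau$, and its limit steers $y_0$ to $y_T$.

### 5.4. Compactness of the nonlinear contribution

For $m\in\mathbb N$, let $\mathcal W_m=\{\Phi(1_Gu):\|u\|_\infty\le m\}$. Let $\mathcal K_m$ be the closure in $\mathsf Z$ of

$$\{\Phi f(\cdot,y(\cdot;y_0,u)):\ \|y_0\|\le m,\ \|u\|_\infty\le m\}.$$

**Lemma 5.4.** *The set $\mathcal K_m$ is compact in $\mathsf Z$.*

*Proof.* The trajectories in question are uniformly bounded in $\mathsf X$. On each interval $[\varepsilon,T]$ they are bounded in $H^1_0(O)$, by (2.3) and (2.4). They are equicontinuous there, since $\|S'(t)\|\le C/t$ and $\Pi\in L^1(0,T;\mathcal L(\mathsf X))$. So any sequence of them has a subsequence $y^n$ converging locally uniformly on $(0,T]$.

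The functions $f(\cdot,y^n)$ then converge in $L^\infty(T/2,T;\mathsf X)$ and in $L^1(0,T/2;\mathsf X)$. By the definition of $\mathsf Z$, Lemma 2.1 and (2.5), their images under $\Phi$ converge in $\mathsf Z$. $\square$

### 5.5. The obstruction

**Lemma 5.5.** *Suppose that $G$ is not terminally thick. Let $m\in\mathbb N$ and let $\mathcal K\subset\mathsf Z$ be compact. Then the closure of $\mathcal W_m+\mathcal K$ in $\mathsf X$ contains no ball of $D(A)$.*

*Proof.* There are $x_n\in\overline O$ and $R_n\to0$ with

$$\varepsilon_n:=R_n^{-d-2/\alpha}|G\cap\mathcal C(x_n,R_n)|\to0.$$

By the corkscrew property we may assume $B(x_n,R_n)\subset O$. Choose $1\le L_n\to\infty$ with $\varepsilon_nL_n^{d+2/\alpha}\to0$. Put

$$\rho_n=R_n/L_n,\qquad\chi_n(s,x)=\chi(\rho_n^{2/\alpha}s,\ x_n+\rho_nx).$$

The integral of $\chi_n$ over $(0,L_n^{2/\alpha})\times B_{L_n}$ tends to zero. Along a subsequence, $\chi_n\to0$ almost everywhere on $(0,\infty)\times\mathbb R^d$.

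Let $\psi_n=e^{-\rho_n^2A}h_{x_n,\rho_n}$ be the test functions of Lemma A.1, and put $\varphi_n=A\psi_n$. That lemma gives $\|\psi_n\|\ge c$. Also $\psi_n\rightharpoonup0$, because $h_{x_n,\rho_n}\rightharpoonup0$ and the self-adjoint operators $e^{-\rho_n^2A}$ tend strongly to the identity.

By (A.2) with $k=1$,

$$|(\Pi(s)\varphi_n)(x)|\le C\rho_n^{-2/\alpha-d/2}\,W\big(\rho_n^{-2/\alpha}s,\ (x-x_n)/\rho_n\big),$$

where

$$W(s,\cdot)=s^{\alpha-1}\int_0^\infty\theta\mathcal M_\alpha(\theta)(1+\theta s^\alpha)^{-1}\,\mathsf g_{1+\theta s^\alpha}*h\,d\theta.$$

The substitution $t=\theta s^\alpha$ shows that

$$\int_0^\infty\|W(s)\|_{L^2(\mathbb R^d)}\,ds\le C\int_0^\infty(1+t)^{-1-d/4}\,dt<\infty.$$

Rescaling and dominated convergence now give

$$\sup_n\int_0^T\|\Pi\varphi_n\|\,ds<\infty,\qquad\int_0^T\|\chi\Pi\varphi_n\|\,ds\le C\int_0^\infty\|\chi_nW\|_{L^2(\mathbb R^d)}\,ds\to0.\tag{5.3}$$

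The first bound says that the functionals $\langle\cdot,\varphi_n\rangle$ are bounded in $\mathsf Z^*$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on $\mathcal K$.

Suppose that the closure of $\mathcal W_m+\mathcal K$ contains a ball of $D(A)$ of radius $\varrho$. Then every $\varphi\in\mathsf X$ satisfies

$$\varrho\|A^{-1}\varphi\|\le m\int_0^T\|\chi\Pi\varphi\|\,ds+\sup_{z\in\mathcal K}|\langle z,\varphi\rangle|.$$

Take $\varphi=\varphi_n-\varphi_{n'}$. By (5.3) and the uniform convergence on $\mathcal K$, the sequence $\psi_n$ is Cauchy in $\mathsf X$. This contradicts $\psi_n\rightharpoonup0$ and $\|\psi_n\|\ge c$. $\square$

### 5.6. Completion of the proof

Clearly (iii) implies (iv) and (v).

Assume (i), and let $f$ be differentiable. The driver $(t,\xi)\mapsto\partial_yf(t,\bar y(t))\xi$ satisfies Assumption 1. By (iii) for this driver, the bounded linear map from controls to $\xi(T)$ takes $\mathcal U$ onto $\mathsf Z$. By the open mapping theorem, $\mathcal R$ has an interior point in $\mathsf Z$. This gives (vi).

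Now suppose that (i) fails. By Lemma 5.5, each set $\mathcal W_m+\mathcal K$, with $\mathcal K$ compact in $\mathsf Z$, meets $D(A)$ in a nowhere dense subset of $D(A)$.

*Failure of (iv).* Targets outside $\mathsf Z$ are never reached, so fix $y_T\in\mathsf Z$. If $y_0$ can be steered to $y_T$, then $S(T)y_0\in\mathcal W_m+(y_T-\mathcal K_m)$ for some $m$. Since $S(T):\mathsf X\to D(A)$ is an isomorphism, these $y_0$ form a meagre set.

*Failure of (v).* Let $\mathsf N_m$ be the closed ball of radius $m$ in $\mathsf N$. The left side of the identity in (v) lies in

$$\bigcup_m\big(\mathcal W_m+(S(T)y_0+\mathcal K_m+\mathsf N_m)\big).$$

By Baire's theorem, this union does not contain $D(A)$.

*Failure of (vi).* Suppose that (vi) holds, and let $\mathsf N$ be a complement of the finite codimensional span in the definition. Then $\overline{\mathcal R}+\mathsf N_1$ contains a ball of $\mathsf Z$, say with center $z_1$. We have $\mathcal R\subset\mathcal W_2+\mathcal K_2$, where $\mathcal K_2$ is formed with the linearized driver. So the closure in $\mathsf X$ of $\mathcal W_2+(\mathcal K_2+\mathsf N_1-z_1)$ contains a ball of $\mathsf Z$ about $0$, and hence a ball of $D(A)$. This contradicts Lemma 5.5. $\square$

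## 6. Proof of Theorem 3.2

Put $\mathcal O(\varphi)=\|\chi\Pi\varphi\|_{L^{r'}(0,T;\mathsf X)}$. This is finite because $s^{\alpha-1}\in L^{r'}(0,T)$.

### 6.1. Proof of (i): sufficiency

Cover $\overline O$ by finitely many balls $B(x,\varrho)$, each with a recurrent set $J$ such that $J\times(O\cap B(x,6\varrho))\subset G$. Recurrent sets have positive measure, so $H(T,\delta)=O$ for some $\delta$. Lemma 5.1 with $s=T$ and $\varepsilon=1/2$, together with (2.3), gives

$$\|A^{-2}\varphi\|\le C\|\Pi(T)\varphi\|\le C\mathcal O(\varphi).\tag{6.1}$$

Fix one of the balls. Write $V_k=O\cap B(x,k\varrho)$ and $J'=T-J$.

The function $(1+\zeta)^2E_{\alpha,\alpha}(-\zeta)$ is continuous on the closed right half-plane including $\infty$, and positive on $[0,\infty]$. Hence there is a small $\vartheta>0$ such that

$$|\arg p_\lambda(s)|\le\pi/8,\qquad|p_\lambda(s)|\asymp p_{|\lambda|}(s)\qquad(|\arg\lambda|\le2\vartheta,\ s>0).$$

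Let $\Sigma=\{|\arg\lambda|\le\vartheta,\ |\lambda|\ge\lambda_1/2\}$, where $\lambda_1$ is the first eigenvalue of $A$. Define

$$n(s,\lambda)=1_{J'}(s)\,\lambda^{-1-\sigma}\,p_\lambda(s)^{r'-1}\Big(\int_{J'}p_\lambda(t)^{r'}dt\Big)^{-1}.$$

Since $r'\le2$, the last integral has modulus comparable to $\int_{J'}p_{|\lambda|}^{r'}$. Thus $n(s,\cdot)$ is holomorphic near $\Sigma$ and grows at most polynomially. By recurrence, for $\lambda\in\Sigma$,

$$\|n(\cdot,\lambda)\|_{L^r}\le\frac{C|\lambda|^{-1-\sigma}}{\|p_{|\lambda|}\|_{L^{r'}(J')}}\le C,\qquad\int_{J'}n(s,\lambda)p_\lambda(s)\,ds=\lambda^{-1-\sigma}.\tag{6.2}$$

For $v\in\mathsf X$ vanishing outside $V_1$ and $\varepsilon>0$, put $q(s)=n(s,A)e^{-\varepsilon A}v$. We claim that, uniformly in $\varepsilon$,

$$\|q\|_{L^r(0,T;\mathsf X)}+\sum_{k=1}^2\|1_{O\setminus V_2}A^kq\|_{L^r(0,T;\mathsf X)}\le C\|v\|.\tag{6.3}$$

For the first term, expand $v$ in eigenfunctions and use (6.2) with the triangle inequality in $L^{r/2}$. For the others, use

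$$A^kq(s)=\frac1{2\pi i}\int_{\partial\Sigma}\lambda^ke^{-\varepsilon\lambda}n(s,\lambda)(\lambda-A)^{-1}v\,d\lambda.$$

When $\arg\lambda=\pm\vartheta$, we have $(A-\lambda)^{-1}=\int e^{\lambda z}e^{-zA}\,dz$ along the ray $\arg z=\pm(\pi-\vartheta)/2$. The complex Gaussian bound yields

$$\|1_{O\setminus V_2}(\lambda-A)^{-1}v\|\le C\|v\|\int_0^\infty e^{-c|\lambda|t-c/t}\,dt\le Ce^{-c\sqrt{|\lambda|}}\|v\|.$$

On the circular part of $\partial\Sigma$ the resolvent is bounded. Minkowski's inequality and (6.2) now prove (6.3).

By the identity in (6.2),

$$\langle e^{-\varepsilon A}A^{-1-\sigma}\varphi,v\rangle=\int_{J'}\langle\Pi(s)\varphi,q(s)\rangle\,ds.$$

Apply Lemma A.2 to the integrand, noting that $\chi(s)=1$ on $V_6$ for $s\in J'$. By Hölder's inequality, (6.3) and (6.1), the integral is bounded in modulus by

$$C\big(\mathcal O(\varphi)+\|A^{-2}\varphi\|\big)\|v\|\le C\mathcal O(\varphi)\|v\|.$$

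Let $\varepsilon\to0$, take the supremum over $v$, and sum over the balls. This gives

$$\|A^{-1-\sigma}\varphi\|\le C\mathcal O(\varphi),\qquad\varphi\in\mathsf X.\tag{6.4}$$

As in (5.2), the Hahn–Banach theorem shows that every element of $D(A^{1+\sigma})$ equals $\Phi(1_Gu)$ for some $u\in L^r(0,T;\mathsf X)$. We apply this to $y_T-S(T)y_0$.

### 6.2. Proof of (ii): necessity

By (2.3), $S(T)$ maps $D(A^\sigma)$ onto $D(A^{1+\sigma})$. So for each $w\in\mathsf X$ there is $u\in L^r(0,T;\mathsf X)$ with $A^{-1-\sigma}w=\Phi(1_Gu)$. Then $|\langle w,A^{-1-\sigma}\varphi\rangle|\le\|u\|_{L^r}\mathcal O(\varphi)$ for all $\varphi$. The uniform boundedness principle gives (6.4).

Let $J$ be the set of times in (ii), and let $J'=T-J$. Choose $B(x_0,2\varrho)\subset V$. For $\rho\le\varrho$, put $\lambda=\rho^{-2}$ and $\varphi=A^2e^{-\rho^2A}h_{x_0,\rho}$. By (A.1), the left side of (6.4) is at least $c\lambda^{1-\sigma}$.

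For $s\in J'$, we use $\mu^2p_\mu(s)\le C\max(1,\mu/\lambda)^2\lambda^2p_\lambda(s)$, which follows from (2.3). It gives

$$\|\Pi(s)\varphi\|\le\sup_{\mu>0}\mu^2e^{-\mu/\lambda}p_\mu(s)\le C\lambda^2p_\lambda(s).$$

For $s\notin J'$, the function $\chi(s)$ vanishes almost everywhere in $V$. Since $t^{-2}\mathsf g_t(x)$ is bounded for $t>0$ and $|x|\ge\varrho$, (A.2) with $k=2$ gives $|\Pi(s)\varphi|\le Cs^{\alpha-1}\rho^{d/2}$ on $O\setminus V$.

Inserting both bounds in (6.4), we get

$$c\lambda^{1-\sigma}\le C\lambda^2\|p_\lambda\|_{L^{r'}(J')}+C\lambda^{-d/4}.$$

Since $\sigma\le1$, the last term is absorbed for large $\lambda$. This proves the lower bound of Definition 2 for large $\lambda$. In particular $|J|>0$, so the bound also holds on bounded ranges of $\lambda$. $\square$

## 7. Conclusions

For (1.1) with bounded controls, finite codimensionality in $\mathsf Z$ and the three controllability properties reduce to one geometric condition. The following questions are not settled here.

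- We have characterized the finite codimensionality condition but have not derived a maximum principle from it. The theorem of [13] uses multipliers in $\mathsf X^*$, whereas (vi) leads to the larger space $\mathsf Z^*$.
- For $r<\infty$, Theorem 3.2 does not characterize all measurable regions. Proposition 4.1(ii) shows that fine spatial structure then matters.
- Pointwise bounds on the control, time-dependent principal coefficients and equations on networks are not covered.

## Appendix A. Technical lemmas for Sections 5 and 6

Fix $h\in C_c^\infty(B_1)$ with $h\ge0$ and $\|h\|_{L^2}=1$. When $B(x_0,\rho)\subset O$, put $h_{x_0,\rho}(x)=\rho^{-d/2}h((x-x_0)/\rho)$.

**Lemma A.1.** *Let $\psi=e^{-\rho^2A}h_{x_0,\rho}$. With constants independent of $x_0$ and $\rho$,*

$$\|A^\kappa\psi\|\ge c\rho^{-2\kappa},\qquad0\le\kappa\le1,\tag{A.1}$$

$$|\Pi(s)A^k\psi|\le Cs^{\alpha-1}\int_0^\infty\theta\mathcal M_\alpha(\theta)(\rho^2+\theta s^\alpha)^{-k}\,\mathsf g_{\rho^2+\theta s^\alpha}*h_{x_0,\rho}\,d\theta,\qquad k=1,2.\tag{A.2}$$

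*Proof.* We have $\|A^{1/2}h_{x_0,\rho}\|\le C/\rho$. So the spectral component of $h_{x_0,\rho}$ above $L\rho^{-2}$ has norm at most $CL^{-1/2}$. By (2.1), the component below $L^{-1}\rho^{-2}$ has norm at most

$$e\,\|e^{-L\rho^2A}h_{x_0,\rho}\|\le C\|\mathsf g_{L\rho^2}\|_{L^2}\|h_{x_0,\rho}\|_{L^1}\le CL^{-d/4}.$$

For a large fixed $L$, the remaining component has norm at least $1/2$. This proves (A.1). Estimate (A.2) follows from (2.1) and (2.2). $\square$

**Lemma A.2.** *Let $V_k=O\cap B(x,k\varrho)$. There is $C$, depending on $a$ and $\varrho$, such that for $w\in\mathsf X$ and $q\in D(A^2)$,*

$$|\langle w,q\rangle|\le C\big(\|1_{V_6}w\|+\|A^{-2}w\|\big)\big(\|q\|+\|1_{O\setminus V_2}Aq\|+\|1_{O\setminus V_2}A^2q\|\big).$$

*Proof.* For $v,q\in D(A)$ and a Lipschitz function $\zeta$, the weak formulation gives the Green identity and the Caccioppoli inequality

$$\langle Av,(1-\zeta)q\rangle-\langle v,(1-\zeta)Aq\rangle=[v,q]:=\int_Oa\nabla\zeta\cdot(v\nabla q-q\nabla v),\tag{A.3}$$

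$$\|\zeta\nabla v\|^2\le C\big(|\langle Av,\zeta^2v\rangle|+\|v\nabla\zeta\|^2\big).\tag{A.4}$$

Put $v_1=A^{-1}w$, $v_2=A^{-2}w$ and $K=\|1_{V_6}w\|+\|v_2\|$. We first show that $\|1_{V_5}v_1\|\le CK$. Take a Lipschitz cutoff $0\le\eta\le1$, equal to $1$ on $B(x,5\varrho)$ and to $0$ outside $B(x,6\varrho)$. Let $Y=\|\eta^2v_1\|$. By (A.4),

$$\|\eta\nabla v_2\|^2\le C(YK+K^2),\qquad\|\eta^3\nabla v_1\|^2\le C(YK+Y^2).$$

By (A.3) with $1-\zeta=\eta^4$,

$$Y^2=\langle v_2,\eta^4w\rangle+4\int_O\eta^3a\nabla\eta\cdot(v_1\nabla v_2-v_2\nabla v_1)\le K^2+CY\|\eta\nabla v_2\|+CK\|\eta^3\nabla v_1\|.$$

If $Y\ge K$, the right side is at most $CY^{3/2}K^{1/2}$. So $Y\le CK$ in all cases.

Now take $\zeta$ equal to $1$ on $B(x,3\varrho)$ and to $0$ outside $B(x,4\varrho)$. Two applications of (A.3) give

$$\langle w,q\rangle=\langle w,\zeta q\rangle+[v_1,q]+[v_2,Aq]+\langle v_2,(1-\zeta)A^2q\rangle.$$

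The first and last terms satisfy the required bound directly. The brackets involve only $H^1$ norms on $V_4\setminus V_3$. By (A.4), this norm of any $v\in D(A)$ is bounded by the $L^2$ norms of $v$ and $Av$ on $V_5\setminus V_2$. Apply this to $v_1$, $v_2$, $q$ and $Aq$, and use $\|1_{V_5}v_1\|\le CK$. $\square$
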